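# On Dual LMIs of Arbitrary Rank for Absolute Stability Analysis: A Convergent Hierarchy That Recovers Destabilizing Nonlinearities in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time feedback systems with a repeated, time-invariant, slope-restricted nonlinearity. Gyotoku et al. obtained a destabilizing nonlinearity from a rank-one solution of the dual of the linear matrix inequality (LMI) given by static O'Shea-Zames-Falb multipliers. Such a solution exists only if the loop can have a nonzero equilibrium. We embed their LMI in a hierarchy for which no rank condition is needed, assuming a norm bound on the feedthrough matrix that is weaker than theirs. Every optimal dual solution at level $N$ yields an explicit piecewise linear nonlinearity whose stability margin, defined through a least forcing, is within $O(1/N)$ of the worst case. This order is optimal for the hierarchy, uniformly over bounded data. If the system is absolutely stable, a finite level proves it. If not, every accumulation point of the extracted nonlinearities is destabilizing. Thus the test is necessary and sufficient, although its instability conclusion is reached in the limit. The same results hold for odd nonlinearities.

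## I. Introduction

Feedback loops formed by a linear system and many copies of one scalar nonlinearity are standard models of recurrent neural networks and of plants with neural controllers [1]. Such a loop is absolutely stable if its origin is globally asymptotically stable for every nonlinearity in a given class. For slope-restricted classes, O'Shea-Zames-Falb (OZF) multipliers [2], [3] and integral quadratic constraints [4] give sufficient conditions in the form of linear matrix inequalities (LMIs).

Gyotoku et al. [5] asked what can be learned when the LMI with static OZF multipliers is infeasible. For slopes in $[0,1]$, a Hurwitz plant and a feedthrough matrix with $\|D\|<1$, they proved that a rank-one dual solution produces a nonlinearity in the class and a nonzero equilibrium of the loop. This leaves out dual solutions of higher rank, as well as systems that fail only through oscillation or growth. The rank condition cannot simply be deleted: in Section III-D we give two plants whose duals have only solutions of higher rank, and exactly one of them is absolutely stable.

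We therefore enlarge the LMI. We attach $2N+1$ constant test inputs to the unknown nonlinearity, and let the static OZF multiplier depend polynomially on the state and on the responses to these inputs. For any bounded slope interval satisfying Assumption 1 below, and any number of channels, we prove the following.

1. Every optimal dual solution, whatever its rank, gives an explicit nonlinearity in the class whose margin (Definition 1) is within $c/N$ of the worst case. The constant $c$ and the required degree are explicit.
2. The system is absolutely stable if and only if some primal LMI of the hierarchy has a positive value.
3. If the system is not absolutely stable, every accumulation point of the extracted nonlinearities destabilizes it.
4. No increase of the degree improves the order $1/N$ uniformly over bounded data.

A single level bounds the margin from both sides. We do not claim that it proves the margin to be exactly zero, so the rank-one test of [5] remains useful when it applies.

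The discrete-time version [6] of [5] and the dual hierarchy for ReLU systems in [7] both detect instability through rank conditions. In discrete time, Seiler and Carrasco [8] construct periodic orbits under a phase condition. Kharitenko and Scherer [9] construct a destabilizing nonlinearity when the dynamic OZF test fails, but for a lifted system with a vector nonlinearity. Kharitenko [10] has since shown that this test is not necessary for the original discrete-time system, using a stronger sufficient test based on copositivity. Our results concern the original system and its scalar nonlinearity.

Several of our tools are known. The use of discounted occupation measures follows [11], and constant parameters are adjoined to the state as in [12]. Smooth subsolutions as lower bounds on a value function go back at least to [13], and convergence rates for given polynomial dynamics appear in [14], [15]. We also borrow Bernstein approximation on a box [16] and the idea of rounding a relaxation by conditioning [17]. The new point is that the unknown is a function, which has to be recovered from truncated moments using only OZF inequalities.

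*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, and the $\ell_1$ and maximum norms are $|\cdot|_1$ and $|\cdot|_\infty$. We put $Q:=[-1,1]^n$, with boundary $\partial Q$. The symbols $\nabla$ and $\partial_i$ refer to the state variable. The set $\mathbb{DHD}^k$ consists of the $k\times k$ matrices with nonpositive off-diagonal entries and nonnegative row and column sums. We write $\phi\in\mathrm{slope}[\mu,\nu]$ if $\phi:\mathbb R\to\mathbb R$ vanishes at $0$ and all its difference quotients lie in $[\mu,\nu]$. A scalar function acts on vectors entrywise.

## II. Static OZF Multipliers and a Stability Margin

### A. The Feedback System and Static OZF Multipliers

Let $\mu<\nu$ and consider

$$\Sigma:\quad \dot x=Ax+Bw,\quad z=Cx+Dw,\quad w=\phi(z),\tag{1}$$

where $x\in\mathbb R^n$, $z,w\in\mathbb R^m$ and $\phi\in\mathrm{slope}[\mu,\nu]$. We call $\phi$ *destabilizing* if the origin of (1) is not globally asymptotically stable. Put $\mu_0:=(\nu+\mu)/2$ and $\mu_1:=(\nu-\mu)/2$. The following assumption is in force throughout.

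**Assumption 1.** The inverse $\Xi:=(I-\mu_0D)^{-1}$ exists, and $\|\mu_1\Xi D\|<1$.

This always holds for $D=0$. For $[\mu,\nu]=[0,1]$ it is equivalent to $D+D^T\prec2I$, which is weaker than $\|D\|<1$.

Writing $\phi(t)=\mu_0t+\mu_1\tilde\phi(t)$ turns (1) into a system with the same state trajectories, data $(A+\mu_0B\Xi C,\ \mu_1B\Xi,\ \Xi C,\ \mu_1\Xi D)$ and $\tilde\phi\in\mathrm{slope}[-1,1]$. It also preserves oddness. Hence we may and do assume

$$\phi\in\mathcal F:=\mathrm{slope}[-1,1],\qquad\|D\|<1.$$

The class $\mathcal F$ is compact under locally uniform convergence. It is also scale invariant: if $x$ solves (1) for $\phi$ and $\gamma>0$, then $x/\gamma$ solves (1) for $\phi(\gamma\,\cdot)/\gamma\in\mathcal F$.

Put $\kappa:=(1-\|D\|)^{-1}$ and $L:=n(\|A\|+\kappa\|B\|\|C\|)$. By contraction, the algebraic loop has a unique solution $z_\phi(x),w_\phi(x)$, and both maps are $\kappa\|C\|$-Lipschitz. The vector field $F_\phi(x):=Ax+Bw_\phi(x)$ therefore satisfies

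$$F_\phi(0)=0,\qquad|F_\phi(x)-F_\phi(x')|_1\le L|x-x'|_\infty.\tag{2}$$

Fix $R>0$ such that $|z_\phi(x)|_\infty\le R$ for all $\phi\in\mathcal F$ and $x\in Q$. Any positive $R\ge\sqrt n\,\kappa\|C\|$ will do.

**Lemma 1** ([18], [19]). For all $k\ge1$, $\phi\in\mathcal F$, $M\in\mathbb{DHD}^k$ and $\zeta\in\mathbb R^k$,
$$(\zeta-\phi(\zeta))^TM(\zeta+\phi(\zeta))\ge0.$$

In these coordinates, the LMI of [5] asks for $P\succ0$ and $M\in\mathbb{DHD}^m$ such that, with $z=Cx+Dw$,

$$x^TP(Ax+Bw)+(z-w)^TM(z+w)<0\quad\text{for all }(x,w)\ne0.\tag{3}$$

### B. A Margin That Characterizes Absolute Stability

Fix any $\alpha>0$. We measure the least discounted forcing that steers the state to $\partial Q$.

**Definition 1.** For $\phi\in\mathcal F$ and $h\in Q$, let
$$r(\phi,h):=\inf\int_{-\infty}^0e^{\alpha t}\,|\dot x-F_\phi(x)|_1\,dt,$$
where the infimum is over locally absolutely continuous curves $x:(-\infty,0]\to Q$ with $x(0)=h$. The *margin* of $\phi$ and the *worst-case margin* are
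$$r(\phi):=\min_{h\in\partial Q}r(\phi,h),\qquad r^\star:=\min_{\phi\in\mathcal F}r(\phi).$$

The minima exist by the next lemma.

**Lemma 2.**

(i) The function $r$ is continuous on $\mathcal F\times Q$. It satisfies $r(\phi,0)=0$ and $|r(\phi,h)-r(\phi,h')|\le|h-h'|_1$. For each $\phi$, we have $\nabla r^TF_\phi+\alpha r\le0$ almost everywhere in $Q$.

(ii) The solution of (1) with $x(0)=h\in Q$ satisfies $|x(t)|_\infty\le1+e^{(L+\alpha)|t|}r(\phi,h)$ for $t\le0$.

(iii) If $r(\phi)=0$, then (1) has a nonzero solution that is bounded on $(-\infty,0]$, and $\phi$ is destabilizing.

(iv) The system $\Sigma$ is absolutely stable if and only if $r^\star>0$.

*Proof of (i).* The zero curve gives $r(\phi,0)=0$. A curve ending at $h'$ can be continued along the segment to $h$ in time $\tau$. After a time shift, its cost has grown by at most $|h-h'|_1+L\tau$. Letting $\tau\to0$ gives the Lipschitz bound. Continuity in $\phi$ follows from
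$$|r(\phi,h)-r(\phi',h)|\le\alpha^{-1}\max_Q|F_\phi-F_{\phi'}|_1,\qquad \max_Q\|w_\phi-w_{\phi'}\|\le\kappa\sqrt m\max_{[-R,R]}|\phi-\phi'|.$$
Continuing a curve along a solution of (1) costs nothing. Hence a solution that stays in $Q$ on $[t,t+\tau]$ satisfies

$$r(\phi,x(t+\tau))\le e^{-\alpha\tau}r(\phi,x(t)).\tag{4}$$

Differentiating (4) at interior points where $r(\phi,\cdot)$ is differentiable proves the last claim.

*Proof of (ii).* Let $\xi$ be a curve in $Q$ ending at $h$, with cost $\gamma$. Gronwall's inequality and (2) give $|x(t)-\xi(t)|_1\le e^{(L+\alpha)|t|}\gamma$. Now take the infimum over $\xi$.

*Proof of (iii).* By (ii), some solution with $x(0)\in\partial Q$ lies in $Q$ for all $t\le0$. A globally asymptotically stable origin attracts the compact set $Q$ uniformly, which excludes such a solution.

*Proof of (iv).* Necessity follows from (iii). Suppose $r^\star>0$. We have $r^\star\le1$ by (i), so $T:=\alpha^{-1}\log(2n/r^\star)$ is positive. If a solution stays in $Q$ on $[t-T,t]$, then (4) gives $r(\phi,x(t))\le ne^{-\alpha T}=r^\star/2$. The $\ell_1$ distance from $x(t)$ to $\partial Q$ is $1-|x(t)|_\infty$, so (i) yields $|x(t)|_\infty\le1-r^\star/2$.

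By scale invariance, every solution for every $\phi\in\mathcal F$ satisfies
$$|x(t)|_\infty\le(1-r^\star/2)\max_{[t-T,t]}|x|_\infty.$$
The maxima $m_k$ of $|x|_\infty$ on $[kT,(k+1)T]$ thus obey $m_{k+1}\le(1-r^\star/2)\max(m_k,m_{k+1})$, and hence $m_{k+1}\le(1-r^\star/2)m_k$. Since $m_0\le e^{LT}|x(0)|_\infty$, the origin is globally exponentially stable. ∎

## III. Main Results for Slope-Restricted Nonlinearities

### A. A Hierarchy of LMIs and Their Duals

Let $N\ge1$ and $d\ge2$. The test inputs $\zeta_j:=jR/N$, $|j|\le N$, cut $[-R,R]$ into $2N$ cells. For $\theta\in\mathbb R^{2N}$, let $\phi_\theta$ be the continuous function that vanishes at $0$, has slope $\theta_l$ on the $l$-th cell, and has slope $0$ outside $[-R,R]$. The responses $\omega_j(\theta):=\phi_\theta(\zeta_j)$ are linear in $\theta$.

If $|\theta|_\infty\le1$, then $\phi_\theta\in\mathcal F$. Conversely, each $\phi\in\mathcal F$ agrees at the test inputs with one such $\phi_\theta$. We stack the actual channels and the test channels as

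$$\bar z:=\begin{bmatrix}Cx+Dw\\ \zeta\end{bmatrix},\quad\bar w:=\begin{bmatrix}w\\ \omega(\theta)\end{bmatrix},\quad u:=\bar z-\bar w,\quad v:=\bar z+\bar w.\tag{5}$$

Put $y:=(x,\theta)$. Let $\mathcal P_d$ be the space of polynomials in $y$ of degree at most $d$. Let $\mathcal P_d^w$ be the space of polynomials of degree at most two in $w$ with coefficients in $\mathcal P_d$.

A *box product* is a possibly empty product of factors $1\pm y_i$. The cone $\mathcal K_d\subset\mathcal P_d$ consists of sums of terms $\pi q^2\in\mathcal P_d$, with $\pi$ a box product and $q$ a polynomial in $y$. The cone $\mathcal K_d^w\subset\mathcal P_d^w$ is defined in the same way, with $q$ also allowed to depend affinely on $w$. Membership in either cone is an LMI in Gram matrices.

For $V\in\mathcal P_d$, put
$$\mathcal LV:=\nabla V^T(Ax+Bw)+\alpha V.$$
For each of the $2n$ facets $S$ of $Q$, let $V|_S\in\mathcal P_d$ be obtained by the corresponding substitution $x_i=\pm1$.

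**Primal LMI.** Maximize $\lambda$ over $\lambda\in\mathbb R$, $V\in\mathcal P_d$ and square matrices $M$ with entries in $\mathcal P_{d-2}$, subject to

$$\begin{aligned}
&-\mathcal LV-u^TMv\in\mathcal K_d^w,\\
&-M_{aa'}\in\mathcal K_{d-2}\ \ (a\ne a'),\qquad\textstyle\sum_{a'}M_{aa'},\ \sum_{a'}M_{a'a}\in\mathcal K_{d-2}\ \ (\text{all }a),\\
&V|_S-\lambda\in\mathcal K_d\ \ (\text{all }S),\qquad1\pm\partial_iV\in\mathcal K_d\ \ (i=1,\dots,n).
\end{aligned}\tag{6}$$

Denote the supremum by $r_{N,d}$. The zero solution shows that $r_{N,d}\ge0$.

The Lagrange multipliers of (6) are linear functionals, each nonnegative on the corresponding cone:

- $\Lambda$ on $\mathcal K_d^w$;
- $f_a$, $g_a$ and $X_{aa'}$ on $\mathcal K_{d-2}$, with $X_{aa}=0$;
- $\Gamma_S$, $E_i^+$ and $E_i^-$ on $\mathcal K_d$.

Nonnegativity means that finitely many moment and localizing matrices are positive semidefinite. Write $\Gamma(V):=\sum_S\Gamma_S(V|_S)$. Stationarity of the Lagrangian in $\lambda$, $V$ and $M$ gives the next problem.

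**Dual LMI.** Minimize $J:=\sum_i(E_i^++E_i^-)(1)$ over such functionals, subject to $\Gamma(1)=1$ and

$$\Gamma(V)=\Lambda(\mathcal LV)+\sum_i(E_i^+-E_i^-)(\partial_iV)\qquad(V\in\mathcal P_d),\tag{7}$$

$$\Lambda(q\,u_av_{a'})=f_a(q)+g_{a'}(q)-X_{aa'}(q)\qquad(q\in\mathcal P_{d-2},\ \text{all }a,a').\tag{8}$$

Equation (8) is the polynomial counterpart of the dual OZF constraint in [5].

**Lemma 3.**

(i) Let $|\theta|_\infty\le1$. Let $x:(-\infty,0]\to Q$ be locally absolutely continuous with $x(0)\in\partial Q$, and let $w$ be measurable. Suppose that for each $t$ some $\phi_t\in\mathcal F$ satisfies $\bar w(t)=\phi_t(\bar z(t))$. Then
$$r_{N,d}\le\int_{-\infty}^0e^{\alpha t}|\dot x-Ax-Bw|_1\,dt.$$
In particular, $r_{N,d}\le r^\star$.

(ii) The dual minimum is attained and equals $r_{N,d}$.

*Proof of (i).* Let $(\lambda,V,M)$ satisfy (6). The matrix $M(x(t),\theta)$ is doubly hyperdominant, so Lemma 1 gives $\mathcal LV\le0$ along the curve. Since $|\partial_iV|\le1$ there,
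$$\tfrac{d}{dt}\big(e^{\alpha t}V(x(t),\theta)\big)\le e^{\alpha t}|\dot x-Ax-Bw|_1.$$
Integrate, using that $V$ is bounded on the box and $V(x(0),\theta)\ge\lambda$. For the last claim, take $\phi_t=\phi$ and $w=w_\phi(x)$, and let $\theta$ collect the mean slopes of $\phi$ on the cells.

*Proof of (ii).* The primal value is finite by (i). By Lagrange duality under Slater's condition [20, Sec. 8.6], it suffices to satisfy all constraints of (6) in the interiors of the cones.

The identity $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$ shows inductively that $1\pm y^\beta$ is a nonnegative combination of box products of degree $|\beta|$. Hence $1$ is interior to $\mathcal K_d$ and to $\mathcal K_{d-2}$. The space $\mathcal P_d^w$ is spanned by terms $y^\beta q(w)^2$ with $q$ affine, and $\gamma(1+\|w\|^2)-q^2$ is a sum of squares for large $\gamma$. Hence $1+\|w\|^2$ is interior to $\mathcal K_d^w$.

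Let $M$ be constant, with unit diagonal and off-diagonal entries $-\eta$. For small $\eta>0$ the second line of (6) holds in the interior. Moreover, $-u^TMv$ is a quadratic polynomial whose quadratic part in $w$ is $\|w\|^2-\|Dw\|^2+O(\eta)\|w\|^2$, which is positive definite. So for small $\eta'>0$ and large $\gamma'$,
$$-u^TMv-\eta'(1+\|w\|^2)+\gamma'(1+\|y\|^2)$$
is a sum of squares of affine functions. Since $1-y_i^2\in\mathcal K_2$, the choice $V=-\gamma$, $\lambda=-\gamma-1$ is a Slater point for large $\gamma$. ∎

Every level contains the test (3) when $\alpha$ is small. Indeed, suppose $(P,M)$ solves (3). Take $V=\epsilon x^TPx$, and pad $2\epsilon M$ with zeros. For small $\alpha,\epsilon>0$, this solves (6) with $\lambda=\epsilon\lambda_{\min}(P)>0$.

### B. Extraction of Nonlinearities from Dual Solutions of Any Rank

Let $\mathbb G_k:=\{-1+2j/k:\ j=0,\dots,k\}$. The Bernstein polynomial of the node $t=-1+2j/k$ is
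$$B_t^k(\xi):=\binom kj\Big(\frac{1+\xi}2\Big)^j\Big(\frac{1-\xi}2\Big)^{k-j}.$$
We shall use the standard identities

$$\sum_tB_t^k(\xi)=1,\qquad\sum_ttB_t^k(\xi)=\xi,\qquad\sum_t(t-\xi)^2B_t^k(\xi)=\frac{1-\xi^2}k.\tag{9}$$

For $\sigma\in\mathbb G_N^{2N}$ and $h\in\mathbb G_{N^2}^n$, put
$$b_\sigma:=\prod_lB^N_{\sigma_l}(\theta_l),\qquad b_h:=\prod_iB^{N^2}_{h_i}(x_i).$$
These are positive multiples of box products, of degrees $2N^2$ and $nN^2$.

Suppose $d\ge(n+4)N^2$. A feasible dual solution then defines the nonnegative numbers

$$\begin{aligned}
p_\sigma&:=\alpha\Lambda(b_\sigma),\qquad J_\sigma:=\sum_i(E_i^++E_i^-)(b_\sigma),\\
e_\sigma&:=\alpha\sum_h\Lambda\big(b_\sigma b_h\|Ax+Bw-F_{\phi_\sigma}(h)\|^2\big).
\end{aligned}\tag{10}$$

Taking $V=b_\sigma$ in (7) gives $p_\sigma=\Gamma(b_\sigma)$. Thus $\sum_\sigma p_\sigma=\alpha\Lambda(1)=1$, and also $\sum_\sigma J_\sigma=J$. Among the $\sigma$ with $p_\sigma>0$, choose one that minimizes

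$$\rho_\sigma:=\frac{J_\sigma}{p_\sigma}+\frac1\alpha\sqrt{\frac{n\,e_\sigma}{p_\sigma}},\tag{11}$$

and define $\phi_{\rm wc}:=\phi_\sigma\in\mathcal F$. We can now state the main result.

**Theorem 1.** Let Assumption 1 hold, with the system normalized as in Section II-A. Let $\alpha>0$ and
$$c:=3n+\frac{4L+7\kappa\sqrt{mn}\,R\|B\|}{\alpha}.$$
For each $N\ge1$, take any $d\ge(n+4)N^2$.

(i) Every feasible dual solution, of any rank, gives $r(\phi_{\rm wc})\le J+c/N$.

(ii) Every optimal dual solution gives
$$r_{N,d}\le r^\star\le r(\phi_{\rm wc})\le r_{N,d}+c/N.$$

(iii) The system $\Sigma$ fails to be absolutely stable if and only if, for every $N$, the dual has a solution with $J=0$. If $\Sigma$ is absolutely stable, then $r_{N,d}>0$ for all $N>c/r^\star$.

(iv) Suppose $\Sigma$ is not absolutely stable. For each $N$, extract $\phi_{\rm wc}^{(N)}$ from an arbitrary optimal dual solution. This sequence has accumulation points in $\mathcal F$, and every one of them is destabilizing.

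The proof rests on two lemmas, both under the hypotheses of the theorem. The first says that the constraint (8), weighted by $b_\sigma$, makes $w$ follow the single function $\phi_\sigma$ up to a small mean square error.

**Lemma 4.** Every feasible dual solution satisfies
$$\Big(\sum_\sigma e_\sigma\Big)^{1/2}\le\frac{L/\sqrt n+7\kappa\sqrt m\,R\|B\|}N.$$

*Proof.* For a family $q=(q_{\sigma,h})$ of vectors that are affine in $(y,w)$, define
$$\|q\|_\Lambda^2:=\alpha\sum_{\sigma,h}\Lambda\big(b_\sigma b_h\|q_{\sigma,h}\|^2\big).$$
This is a nonnegative quadratic form, so $\|\cdot\|_\Lambda$ is a seminorm. A family of constants of modulus at most $\gamma$ has seminorm at most $\gamma$. For a fixed matrix $T$ we have $\|Tq\|_\Lambda\le\|T\|\|q\|_\Lambda$, because $\|T\|^2\|q\|^2-\|Tq\|^2$ is a sum of squares.

*Step 1: the state.* By (9) and $\Lambda(x_i^2)\ge0$,

$$\|x-h\|_\Lambda^2=\frac\alpha{N^2}\sum_i\Lambda(1-x_i^2)\le\frac n{N^2}.\tag{12}$$

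*Step 2: the test channels.* We claim that for any choice of indices $j=j(\sigma,h)$,

$$\|\omega_j(\theta)-\omega_j(\sigma)\|_\Lambda\le6R/N.\tag{13}$$

Let $I_j$ be the set of cells between $0$ and $\zeta_j$, so that $\omega_j(\theta)=\pm(R/N)\sum_{l\in I_j}\theta_l$. By (9),
$$\sum_{\sigma'}b_{\sigma'}\,\omega_j(\sigma'-\sigma)^2=\omega_j(\theta-\sigma)^2+\frac{R^2}{N^3}\sum_{l\in I_j}(1-\theta_l^2).$$
Multiply by $b_\sigma b_h$, apply $\alpha\Lambda$, and sum over $\sigma$ and $h$. All degrees are at most $(n+4)N^2$, and the last term contributes a nonnegative amount. Therefore

$$\|\omega_j(\theta-\sigma)\|_\Lambda^2\le\sum_{\sigma,\sigma'}\alpha\Lambda(b_\sigma b_{\sigma'})\max_{|j|\le N}\omega_j(\sigma'-\sigma)^2.\tag{14}$$

For a sign array $s\in\{\pm1\}^{2N\times N}$, let $\bar s$ be its vector of row means, and put $\pi_s:=\prod_{l,k}(1+s_{lk}\theta_l)/2$. Then $b_\sigma=\sum_{\bar s=\sigma}\pi_s$. The right side of (14) is thus the expectation of $\max_j\omega_j(\bar s'-\bar s)^2$ under the probability weights $\alpha\Lambda(\pi_s\pi_{s'})$.

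These weights do not change when any entry $s_{lk}$ is exchanged with $s'_{lk}$. We may therefore multiply the differences $s'_{lk}-s_{lk}$ by independent fair signs without changing the expectation. Conditionally on $(s,s')$, the resulting values $\omega_j$ for $j\ge0$ are partial sums of $N^2$ independent centered terms, each of modulus at most $2R/N^2$. Doob's $L^2$ inequality bounds their expected maximal square by
$$4N^2(2R/N^2)^2=16R^2/N^2.$$
The same bound holds for $j\le0$. Since $32\le6^2$, this proves (13).

*Step 3: the actual channels.* Write $z=Cx+Dw$, $z^\circ=z_{\phi_\sigma}(h)$ and $w^\circ=w_{\phi_\sigma}(h)$. Fix a channel $i$, and let $\zeta_j$ be a test input nearest to $z_i^\circ$. Then
$$|\omega_j(\sigma)-w_i^\circ|\le|\zeta_j-z_i^\circ|\le R/(2N).$$
Let $a$ and $a'$ be the positions of $z_i$ and $\zeta_j$ in (5). By (8),
$$\Lambda\big(b_\sigma b_h(u_a-u_{a'})(v_a-v_{a'})\big)=(X_{aa'}+X_{a'a})(b_\sigma b_h)\ge0.$$
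Here $(u_a-u_{a'})(v_a-v_{a'})=(z_i-\zeta_j)^2-(w_i-\omega_j(\theta))^2$. Summing over $\sigma$ and $h$ gives $\|w_i-\omega_j(\theta)\|_\Lambda\le\|z_i-\zeta_j\|_\Lambda$. With (13) and the triangle inequality, we obtain
$$\|w_i-w_i^\circ\|_\Lambda\le\|z_i-z_i^\circ\|_\Lambda+7R/N.$$
Taking the Euclidean norm over $i$ and using $z-z^\circ=C(x-h)+D(w-w^\circ)$ yields
$$\|w-w^\circ\|_\Lambda\le\|C\|\|x-h\|_\Lambda+\|D\|\|w-w^\circ\|_\Lambda+7\sqrt m\,R/N.$$
By (12), it follows that $\|w-w^\circ\|_\Lambda\le\kappa(\sqrt n\|C\|+7\sqrt m\,R)/N$. The lemma follows, because $\sum_\sigma e_\sigma=\|A(x-h)+B(w-w^\circ)\|_\Lambda^2$. ∎

The second lemma converts the score (11) into a bound on the margin.

**Lemma 5.** If $p_\sigma>0$, then $r(\phi_\sigma)\le\rho_\sigma+(3n+3L/\alpha)/N$.

*Proof.* Write $F=F_{\phi_\sigma}$. We build a polynomial from $r(\phi_\sigma,\cdot)$ and insert it into (7).

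*Step 1: smoothing.* For $x\in Q$, define
$$U(x):=2^{-n}\int_Qr\big(\phi_\sigma,\,(1-1/N)x+\xi/N\big)\,d\xi.$$
The point $x':=(1-1/N)x+\xi/N$ ranges over a cube of side $2/N$ inside $Q$, and $|x'-x|_\infty\le2/N$. The function $U$ is $C^1$, and $\nabla U$ is $1-1/N$ times the average of $\nabla r$ over this cube. Lemma 2(i), the bound $0\le r\le n$ and (2) give

$$|U-r(\phi_\sigma,\cdot)|\le\frac{2n}N,\qquad|\partial_iU|\le1,\qquad\nabla U^TF+\alpha U\le\frac{2L+\alpha n}N.\tag{15}$$

Changing $x_i$ by $\tau$ shifts the cube, and the symmetric difference has relative volume at most $N|\tau|$. Hence $\partial_iU$ is $N$-Lipschitz in $x_i$.

*Step 2: the test polynomial.* Put $V:=b_\sigma\sum_hU(h)b_h\in\mathcal P_d$. In one variable, if a polynomial has Bernstein coefficients $U_0,\dots,U_k$, then its derivative has, in the same basis, the coefficients
$$\Big(1-\frac jk\Big)\frac{U_{j+1}-U_j}{2/k}+\frac jk\cdot\frac{U_j-U_{j-1}}{2/k},$$
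where terms of weight zero are omitted. Thus $\nabla V=b_\sigma\sum_h\delta_hb_h$, where each entry of $\delta_h\in\mathbb R^n$ is a convex combination of difference quotients of $U$ at $h$ with step $2/N^2$. By Step 1,
$$|\delta_h|_\infty\le1,\qquad|\delta_h-\nabla U(h)|_\infty\le1/N.$$
Since $|F(h)|_1\le L$, (15) yields

$$\delta_h^TF(h)+\alpha U(h)\le(3L+\alpha n)/N.\tag{16}$$

*Step 3: the three terms of (7).* The numbers $\Gamma(b_\sigma b_h)$ are nonnegative, and their sum over $h$ is $p_\sigma$. They vanish for $h\notin\partial Q$, since $b_h$ then vanishes on every facet. Therefore
$$\Gamma(V)\ge p_\sigma\big(r(\phi_\sigma)-2n/N\big).$$
Next, $b_\sigma\pm\partial_iV\in\mathcal K_d$, so
$$\sum_i(E_i^+-E_i^-)(\partial_iV)\le J_\sigma.$$
Finally,
$$\mathcal LV=\sum_hb_\sigma b_h\Big[\delta_h^T\big(Ax+Bw-F(h)\big)+\delta_h^TF(h)+\alpha U(h)\Big].$$
Apply the Cauchy-Schwarz inequality for the positive semidefinite form $(q,q')\mapsto\alpha\sum_h\Lambda(b_\sigma b_hq_h^Tq'_h)$. With $\|\delta_h\|^2\le n$ and (16), this gives
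$$\alpha\Lambda(\mathcal LV)\le\sqrt{n\,p_\sigma e_\sigma}+p_\sigma(3L+\alpha n)/N.$$
Insert the three bounds into (7) and divide by $p_\sigma$. ∎

**Proof of Theorem 1.**

*Proof of (i).* The $p_\sigma$ are probability weights. By the Cauchy-Schwarz inequality and Lemma 4,
$$\min_{p_\sigma>0}\rho_\sigma\le\sum_{p_\sigma>0}p_\sigma\rho_\sigma\le J+\frac{\sqrt n}\alpha\Big(\sum_\sigma e_\sigma\Big)^{1/2}\le J+\frac{L+7\kappa\sqrt{mn}\,R\|B\|}{\alpha N}.$$
Now apply Lemma 5 to the minimizing $\sigma$.

*Proof of (ii).* Combine (i) with Lemma 3 and $\phi_{\rm wc}\in\mathcal F$.

*Proof of (iii).* By Lemma 3(ii), a dual solution with $J=0$ exists exactly when $r_{N,d}=0$. By (ii), $\max(0,r^\star-c/N)\le r_{N,d}\le r^\star$. Both claims now follow from Lemma 2(iv).

*Proof of (iv).* Here $r^\star=0$, so $r(\phi_{\rm wc}^{(N)})\le c/N$. Accumulation points exist because $\mathcal F$ is compact. Each has margin zero by Lemma 2(i), and is destabilizing by Lemma 2(iii). ∎

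### C. Concrete Construction and Its Meaning at a Finite Level

For a system with slopes in $[\mu,\nu]$, the procedure is as follows.

1. Normalize the data as in Section II-A, and solve the dual with $d=(n+4)N^2$. A positive optimal value proves absolute stability.
2. Evaluate (10) and (11) from the computed moments, and select a minimizing $\sigma$.
3. Return $t\mapsto\mu_0t+\mu_1\phi_\sigma(t)$, which belongs to $\mathrm{slope}[\mu,\nu]$.

The procedure never evaluates the function $r$ or integrates a trajectory. If the optimal value is zero and $N>c$, Lemma 2(ii) shows that the unforced loop with the returned nonlinearity has a solution satisfying
$$|x(0)|_\infty\le2,\qquad|x(T)|_\infty=1,\qquad T=\frac{\log(N/c)}{L+\alpha}.$$

For fixed $n$, $N$ and $d$, the size of the LMIs is polynomial in the number $m$ of channels, since they remain quadratic in $w$. At the degree used in Theorem 1, however, the matrices have order up to $(m+1)(d+1)^{n+2N}$, and we make no claim of numerical efficiency. By Lemma 3, a positive value at any lower degree already proves absolute stability.

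### D. Examples

We first give two systems that the rank-one test cannot decide. Take $m=1$, slopes in $[0,1]$, and minimal realizations of
$$G_1(s)=-\frac9{(s+1)^2},\qquad G_2(s)=-\frac8{(s+1)^3}.$$
Feasibility of the static OZF LMI would force $\operatorname{Re}G(\mathrm i\omega)<1$ at every frequency. Since $\operatorname{Re}G_1(\mathrm i\sqrt3)=9/8$ and $G_2(\mathrm i\sqrt3)=1$, the dual LMI of [5] is feasible for both plants. An equilibrium satisfies $z=G(0)\phi(z)$ with $G(0)<0$, which forces $z=0$ and then $x=0$. By [5, Theorem 1], neither dual has a rank-one solution.

The first loop is $\ddot z+2\dot z+z+9\phi(z)=0$. It is absolutely stable, by LaSalle's principle applied to $\dot z^2/2+z^2/2+9\int_0^z\phi$. Theorem 1(iii) shows that (6) certifies this at a finite level. The second loop has periodic orbits for $\phi(z)=z$. Theorem 1(iv) therefore recovers a destabilizing nonlinearity in the limit from any sequence of optimal dual solutions.

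Next we show that the order of the error in Theorem 1 cannot be improved.

**Proposition 1.** Fix $\alpha>0$. For each $N$, put $\varepsilon:=1/(8\pi N)$ and $R:=1$, and consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_1/4-\varepsilon x_2+w/8,\qquad z=x_1,\qquad\phi\in\mathcal F.$$
The constants $c$ of these systems are bounded. There is $c_0>0$ such that $r^\star-r_{N,d}\ge c_0/N$ for all large $N$ and all $d\ge2$.

*Proof.* The data are bounded and $D=0$, so $c$ is bounded. We show that $r_{N,d}=O(N^{-2})$ uniformly in $d$, and that $\liminf Nr^\star>0$.

Put $\psi(\xi):=\sin(2\pi N\xi)/(2\pi N)$ and
$$x_1=\cos(t/2),\qquad x_2=\dot x_1-\varepsilon\psi(x_1),\qquad w=8\varepsilon(1-\psi'(x_1))\dot x_1.$$
This curve lies in $Q$, and $x(0)\in\partial Q$. Also $|w|\le\operatorname{dist}(x_1,\mathbb Z/N)$. Hence Lemma 3(i) applies with $\theta=0$ and with $\phi_t$ a multiple, of modulus at most one, of $\xi\mapsto\operatorname{sign}(\xi)\operatorname{dist}(\xi,\mathbb Z/N)$. Direct calculation gives $\dot x-Ax-Bw=\psi(x_1)\,(\varepsilon,-\varepsilon^2)^T$. Thus
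$$r_{N,d}\le\frac1{8\pi^2\alpha N^2}.$$

Suppose now that $r^\star=o(\varepsilon)$ along a subsequence. Then there are $\phi^N\in\mathcal F$ and curves $x^N$ in $Q$, ending on $\partial Q$, with cost $o(\varepsilon)$. Pass to a further subsequence along which $\phi^N\to\phi$ and $x^N(0)$ converges. By Gronwall's inequality, $x^N$ converges uniformly on $[-17\pi,0]$ to a nonzero solution $x$ of the loop with $\varepsilon=0$ and nonlinearity $\phi$.

The polar angle of $x$ decreases at rate
$$\frac{x_2^2+x_1\big(x_1/4-\phi(x_1)/8\big)}{\|x\|^2}\ge\frac18,$$
so $x$ makes more than one turn. For large $N$, there are therefore times $t_N\in[-17\pi,0)$, bounded away from $0$, at which $x^N(t_N)$ lies on the ray through $x^N(0)$. Since $x^N(t_N)\in Q$, it lies between $0$ and $x^N(0)$.

The energy $W:=x_2^2/2+\int_0^{x_1}\big(\xi/4-\phi^N(\xi)/8\big)d\xi$ is nondecreasing along rays. It satisfies $\nabla W^TF_{\phi^N}=-\varepsilon x_2^2$, and $|\nabla W|_\infty\le1$ on $Q$. Hence
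$$0\le W(x^N(0))-W(x^N(t_N))\le-\varepsilon\int_{t_N}^0(x_2^N)^2\,dt+o(\varepsilon).$$
It follows that $x_2$ vanishes on an interval, which contradicts the rotation of $x$. ∎

## IV. Main Results for Slope-Restricted and Odd Nonlinearities

### A. The LMIs and Their Duals

Let $\mathcal F_{\rm odd}$ consist of the odd members of $\mathcal F$. Now let $\theta\in\mathbb R^N$ list the slopes on the cells of $[0,R]$, and extend $\phi_\theta$ as an odd function. Replace the stacked vectors in (5) by
$$\bar z:=\begin{bmatrix}Cx+Dw\\-Cx-Dw\\ \zeta\end{bmatrix},\qquad\bar w:=\begin{bmatrix}w\\-w\\ \omega(\theta)\end{bmatrix}.$$
The primal and dual LMIs are again (6)–(8). The extraction (10)–(11) now ranges over $\sigma\in\mathbb G_N^N$.

These LMIs include the doubly dominant multipliers used in [5]. Write such a multiplier as $M_0+M_+-M_-$, where $M_0$ is its diagonal and $M_\pm\ge0$ are the positive and negative parts of its off-diagonal. The matrix
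$$\frac12\begin{bmatrix}M_0-M_-&-M_+\\-M_+&M_0-M_-\end{bmatrix}$$
is doubly hyperdominant and gives the same quadratic form on the doubled channels.

### B. Extraction of Odd Nonlinearities

**Theorem 2.** Under the hypotheses of Theorem 1 and with the changes above, $\phi_{\rm wc}$ is odd. Assertions (i)–(iv) of Theorem 1 hold with the same constant $c$, when $\mathcal F$ is replaced by $\mathcal F_{\rm odd}$ in the theorem, in $r^\star$ and in the definition of absolute stability. Proposition 1 also remains valid.

*Proof.* Every $\phi_\sigma$ is odd by construction. The class $\mathcal F_{\rm odd}$ is compact and scale invariant, so Lemma 2 holds for it.

An odd $\phi$ with $w=\phi(z)$ also satisfies $-w=\phi(-z)$. Hence Lemma 3(i) again gives $r_{N,d}\le r^\star$. In the proof of Lemma 3(ii), the quadratic part in $w$ becomes $2(\|w\|^2-\|Dw\|^2)+O(\eta)\|w\|^2$, which is still positive definite.

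In Lemma 4, the degree of $b_\sigma$ drops to $N^2$. Since $\omega_{-j}=-\omega_j$, Step 2 needs only the indices $j\ge0$, and (13) remains true. Step 3 uses only the original channels and the test channels, so it is unchanged. Lemma 5 concerns one fixed $\phi_\sigma$ and is also unchanged. The proof of Theorem 1 therefore applies.

Finally, the functions $\phi_t$ in the proof of Proposition 1 are odd, and restricting the class can only increase $r^\star$. ∎

## V. Conclusions

Under Assumption 1, static OZF multipliers with polynomial coefficients and finitely many test inputs give a necessary and sufficient hierarchy for absolute stability with repeated slope-restricted nonlinearities, odd or not. An optimal dual solution of any rank yields a nonlinearity whose margin is within $c/N$ of the worst case. When absolute stability fails, all accumulation points of these nonlinearities are destabilizing. It remains open whether the degree can be reduced substantially, and which oscillatory instabilities can be certified exactly from a single level.

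## References

[1] H. Yin, P. Seiler, and M. Arcak, "Stability analysis using quadratic constraints for systems with neural network controllers," *IEEE Trans. Automat. Control*, 67(4), 2022.

[2] R. O'Shea, "An improved frequency time domain stability criterion for autonomous continuous systems," *IEEE Trans. Automat. Control*, 12(6), 1967.

[3] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 6(1), 1968.

[4] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, 42(6), 1997.

[5] H. Gyotoku, T. Yuno, Y. Ebihara, V. Magron, D. Peaucelle, and S. Tarbouriech, "On dual of LMIs for absolute stability analysis of nonlinear feedback systems with static O'Shea-Zames-Falb multipliers," arXiv:2411.14339, 2024.

[6] H. Gyotoku, T. Yuno, Y. Ebihara, D. Peaucelle, S. Tarbouriech, and V. Magron, "Detecting destabilizing nonlinearities in absolute stability analysis of discrete-time feedback systems," arXiv:2503.05875, 2025.

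[7] S. Nishinaka, R. Saeki, T. Yuno, Y. Ebihara, V. Magron, D. Peaucelle, S. Zoboli, and S. Tarbouriech, "Stability analysis of feedback systems with ReLU nonlinearities via semialgebraic set representation," arXiv:2403.04016, 2024.

[8] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, 5(4), 2021.

[9] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Automat. Control*, 69(7), 2024.

[10] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[11] M. Korda, D. Henrion, and C. N. Jones, "Convex computation of the maximum controlled invariant set for polynomial control systems," arXiv:1303.6469, 2013.

[12] J. Miller, D. Henrion, M. Sznaier, and M. Korda, "Peak estimation for uncertain and switched systems," arXiv:2103.13017, 2021.

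[13] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, 31(2), 1993.

[14] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," arXiv:1609.02762, 2016.

[15] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

[16] E. de Klerk and M. Laurent, "Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube," *SIAM J. Optim.*, 20(6), 2010.

[17] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proc. IEEE FOCS*, 2011.

[18] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Automat. Control*, 13(5), 1968.

[19] M. Fetzer and C. W. Scherer, "Absolute stability analysis of discrete time feedback interconnections," *IFAC-PapersOnLine*, 50(1), 2017.

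[20] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.
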